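\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setenumerate{label={{\normalfont({\roman*})}},leftmargin=8mm,itemsep=3pt,topsep=3pt}
\usepackage[margin=3cm]{geometry}

\renewcommand{\emptyset}{\varnothing}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb R}
\newcommand{\stab}{\mathrm{STAB}}
\newcommand{\xc}{\mathrm{xc}}
\newcommand{\rk}{\mathrm{rk}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{obs}[thm]{Observation}
\newtheorem{conj}[thm]{Conjecture}

\begin{document}

\title[Perfect orders, $k$-products, and extension complexity]{Perfect orders, $k$-products, and the extension complexity of almost all perfect graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stable set polytopes of perfect graphs are the central examples of $2$-level polytopes. Yannakakis asked whether they have linear extended formulations of polynomial size.

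We answer this question for the perfectly orderable graphs of Chv\'atal and for their complements. From a graph $G=(V,E)$ and a perfect order, we construct an explicit formulation with at most $2(|V|+|E|)$ inequalities and coefficients $0,\pm1$.

We then determine the extension complexity of almost all perfect graphs, up to polylogarithmic factors. For a uniformly random perfect graph on $n$ labeled vertices it is, with high probability, $n^{2-\delta}(\log n)^{\pm O(1)}$, where $\delta=1-\frac{1+\ln\ln 2}{\ln 2}\approx 0.086$. The rectangle covering bound of these graphs is only $O(n\log n)$. Our lower bound comes instead from the $k$-product of matrices, the algebraic counterpart of the glued product of polytopes. We show that nonnegative rank is additive under $k$-products up to a logarithmic factor, provided that a constant fraction of every row of every block is zero.
\end{abstract}

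\maketitle

\section{Introduction}\label{sec:intro}

A polytope with many facets may be the projection of a polytope with few. When this happens, it is often because the polytope can be assembled from simple pieces. Conversely, one may hope to prove that a polytope is complex by showing that its pieces cannot share their descriptions. In this paper we use both ideas to study stable set polytopes of perfect graphs.

We write $[n]:=\{1,\dots,n\}$. The \emph{extension complexity} $\xc(P)$ of a polytope $P$ is the least number of facets of a polytope that projects affinely onto $P$. A \emph{slack matrix} of $P$ has a row for each inequality in a description of $P$ and a column for each vertex, and it records the slack of the vertex in the inequality. The polytope is \emph{$2$-level} if it has a $0/1$ slack matrix. The \emph{stable set polytope} $\stab(G)$ of a graph $G=(V,E)$ is the convex hull of the characteristic vectors of its stable sets. If $G$ is perfect, then
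\begin{equation}\label{eq:perfect}
\stab(G)=\{x\in\R^V_+ \mid x(K)\leq 1 \text{ for every clique } K\}
\end{equation}
(see~\cite{chvatal75}), so $\stab(G)$ is $2$-level.

Yannakakis~\cite{yannakakis} proved that $\xc(\stab(G))\leq n^{O(\log n)}$ for every perfect graph $G$ on $n$ vertices, and asked whether a polynomial bound holds. He gave one for comparability graphs. Polynomial bounds are also known for Meyniel graphs~\cite{cgp} and claw-free perfect graphs (see~\cite{af}), among others. Hu and Laurent~\cite{hl} proved the bound $2(|V|+|E|)$ for the basic classes in the decomposition theorem for perfect graphs. The best lower bound that we know of in the literature is $\Omega(n\log n)$, for incidence graphs of projective planes~\cite{affhm}.

Suppose that the vertices of $G$ are linearly ordered. An \emph{obstruction} is an induced path $a,b,c,d$ (with edges $ab$, $bc$, $cd$) such that $a<b$ and $d<c$. The order is \emph{perfect} if there is no obstruction, and $G$ is \emph{perfectly orderable} if it has a perfect order. Chv\'atal~\cite{chvatal84} showed that an order is perfect exactly when greedy coloring along it is optimal on every induced subgraph, and that perfectly orderable graphs are perfect. They form one of the classical families of perfect graphs, which includes comparability graphs, chordal graphs and complements of chordal graphs (see~\cite{hoang}). Our first main result answers Yannakakis' question for this family.

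\begin{thm}\label{thm:order}
If $G=(V,E)$ is perfectly orderable, then
\[
\xc(\stab(G))\leq 2|V|+2|E| \qquad\text{and}\qquad \xc(\stab(\overline G))\leq 3|V|+2|E|.
\]
Given $G$ and a perfect order, one can construct in polynomial time an extended formulation of $\stab(G)$ with at most $2|V|+2|E|$ inequalities and all coefficients in $\{0,1,-1\}$.
\end{thm}

This has an algorithmic consequence. Given a perfect order, the maximum weight of a stable set is the value of an explicit linear program with $O(|V|+|E|)$ variables and constraints, to which the strongly polynomial algorithm of Tardos~\cite{tardos} applies. A perfect order has long been known to give optimal colorings and maximum cliques~\cite{chvatal84}. For stable sets, the only earlier polynomial method that we know of is the semidefinite one for all perfect graphs~\cite{gls}. The order has to be supplied, since deciding whether one exists is NP-complete~\cite{mp}.

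Our second main result gives the exact exponent for a typical perfect graph. Let
\[
\delta:=1-\frac{1+\ln\ln 2}{\ln 2}=0.08607\ldots
\]

\begin{thm}\label{thm:random}
There is a constant $c$ with the following property. If $G$ is chosen uniformly among the perfect graphs with vertex set $[n]$, then with probability $1-o(1)$,
\[
n^{2-\delta}(\log n)^{-c}\;\leq\;\xc(\stab(G))\;\leq\; n^{2-\delta}(\log n)^{c}.
\]
\end{thm}

The constant $\delta$ is the one from Erd\H{o}s' multiplication table problem~\cite{ford}. It comes from the same large deviation of a Poisson variable. For almost every perfect graph $G$, either $G$ or $\overline G$ is perfectly orderable (see Section~\ref{sec:basic}). Hence the quadratic bound of Theorem~\ref{thm:order} cannot be replaced by $O(|V|^{1.91})$.

The lower bound of~\cite{affhm} counts the rectangles needed to cover the support of a slack matrix. This method cannot prove Theorem~\ref{thm:random}, because $O(n\log n)$ rectangles suffice for almost all perfect graphs (Observation~\ref{obs:cover}). We use instead the \emph{$k$-product} of Aprile, Conforti, Faenza, Fiorini, Huynh and Macchia~\cite{source}. They showed that this operation on slack matrices corresponds to the simplicial case of the glued product of polytopes~\cite{margot,tiwary}, and in particular to gluing graphs along a clique.

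We say that a matrix $S$ \emph{has $k$ blocks} if its columns are partitioned into non-empty submatrices $S[1],\dots,S[k]$. Let $S_1,\dots,S_t$ be matrices with $k$ blocks. Their $k$-product $S=S_1\otimes_k\dots\otimes_k S_t$ also has $k$ blocks. The columns of $S[j]$ are obtained by stacking one column from each of $S_1[j],\dots,S_t[j]$, in all possible ways. For example,
\[
\left(\begin{array}{cc|c} a&b&c\end{array}\right)\otimes_2
\left(\begin{array}{cc|cc} d&e&f&g\end{array}\right)=
\left(\begin{array}{cccc|cc} a&a&b&b&c&c\\ d&e&d&e&f&g\end{array}\right).
\]
In~\cite{source} the blocks are encoded by $k-1$ special rows. We omit these rows, which can only make lower bounds stronger. The \emph{nonnegative rank} $\rk_+(S)$ is the least number of nonnegative rank-one matrices that sum to $S$.

\begin{thm}\label{thm:sum}
Let $0<p\leq1$, and let $S_1,\dots,S_t$ be nonnegative matrices, each with $k$ blocks and at most $w$ columns. Assume that in every row of every block $S_b[j]$, at least a fraction $p$ of the entries are zero. Then
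\[
\frac{1}{2\lceil 4p^{-1}\ln(2tw)\rceil}\sum_{b=1}^t\rk_+(S_b)\;\leq\;\rk_+(S_1\otimes_k\dots\otimes_k S_t)\;\leq\;\sum_{b=1}^t\rk_+(S_b).
\]
\end{thm}

The upper bound is the known subadditivity of extension complexity under gluing (see~\cite{tiwary}). Additivity has been studied for Cartesian products, that is, for $k=1$. It holds if one of the two factors is a pyramid~\cite{twz}, but not in general~\cite{liu}. We are interested in large $k$. The factors of a glued product then have most of their coordinates in common, and Theorem~\ref{thm:sum} says that, under its hypothesis, they can still share few inequalities. For Theorem~\ref{thm:random} we use a version in which the hypothesis is imposed on only some of the blocks.

We do not settle Yannakakis' question for all perfect graphs. Theorems~\ref{thm:order} and~\ref{thm:random}, together with the bound of Hu and Laurent, suggest a strong positive answer.

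\begin{conj}
Every perfect graph $G=(V,E)$ satisfies $\xc(\stab(G))=O(|V|+|E|)$.
\end{conj}

\smallskip
\noindent{\bfseries Paper Outline.}
Section~\ref{sec:products} relates extension complexity to the matrix of cliques versus stable sets, and proves Theorem~\ref{thm:sum}. Section~\ref{sec:order} gives the formulation of Theorem~\ref{thm:order}. Section~\ref{sec:random} applies the results on $k$-products to random perfect graphs and proves Theorem~\ref{thm:random}.

\section{Slack matrices, nonnegative rank, and $k$-products}\label{sec:products}

We start with the factorization theorem. The form below, which allows redundant inequalities, can be found in~\cite{fmptw}.

\begin{thm}[Yannakakis~\cite{yannakakis}]\label{thm:factor}
If $S$ is a slack matrix of a polytope $P$ with $\dim(P)\geq1$, then $\xc(P)=\rk_+(S)$.
\end{thm}

For a graph $G$, let $M(G)$ be the matrix with a row for each clique $K$, a column for each stable set $I$, and entries $1-|K\cap I|$. The empty set counts as both a clique and a stable set.

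\begin{lem}\label{lem:complement}
If $G$ is a perfect graph on $n\geq1$ vertices, then
\[
\rk_+(M(G))\leq\xc(\stab(G))\leq\rk_+(M(G))+n.
\]
Moreover, $\xc(\stab(G))$ and $\xc(\stab(\overline G))$ differ by at most $n$.
\end{lem}

\begin{proof}
By~\eqref{eq:perfect}, adding the $n$ non-negativity rows to $M(G)$ gives a slack matrix of $\stab(G)$. So the first claim follows from Theorem~\ref{thm:factor}. For the second, note that $\overline G$ is perfect and that $M(\overline G)$ is the transpose of $M(G)$.
\end{proof}

The next lemma is the main tool for our lower bounds. Its proof is a random restriction argument of the kind used in circuit complexity. A rank-one term that involves many factors vanishes on almost all columns, so it misses a random sample of them. The sample can still be large enough to contain a copy of each factor. For $C\subseteq[k]$, we write $S[C]$ for the submatrix formed by the blocks $S[j]$ with $j\in C$.

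\begin{lem}\label{lem:sum}
Let $0<p\leq1$, and let $S_1,\dots,S_t$ be nonnegative matrices, each with $k$ blocks and at most $w$ columns. Put $h:=\lceil4p^{-1}\ln(2tw)\rceil$. Assume that sets $C_1,\dots,C_t\subseteq[k]$ and an integer $g\geq1$ satisfy the following.
\begin{enumerate}
\item If $j\in C_b$, then at least a fraction $p$ of the entries in each row of $S_b[j]$ are zero.
\item For all $B\subseteq[t]$ and $D\subseteq[k]$ with $|B|=gh$ and $|D|=g$, more than $gh$ pairs $(b,j)\in B\times D$ satisfy $j\in C_b$.
\end{enumerate}
Then
\[
\rk_+(S_1\otimes_k\dots\otimes_kS_t)\geq\frac1{gh}\sum_{b=1}^t\rk_+(S_b[C_b]).
\]
\end{lem}

\begin{proof}
Let $S$ be the $k$-product and let $r:=\rk_+(S)$. The rows of $S$ that come from $S_b$ form the matrix $S_b$ with repeated columns. Hence
\begin{equation}\label{eq:subadd}
r\leq\sum_{b=1}^t\rk_+(S_b)\leq tw.
\end{equation}
Write $S$ as a sum of $r$ nonnegative rank-one matrices, which we call \emph{terms}. For a term $R$, let $B(R)$ be the set of $b\in[t]$ such that $R$ has a non-zero row among the rows of $S_b$. We call $j\in[k]$ \emph{crowded for $R$} if $j\in C_b$ for more than $h$ indices $b\in B(R)$.

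Put $W:=2tw$, and let $j$ be crowded for $R$. For each $b\in B(R)$ with $j\in C_b$, fix a non-zero row of $R$ among the rows of $S_b$. Since $R$ has rank one and $R\leq S$, a column of $R$ can be non-zero only if the same column of $S$ is positive in all the fixed rows. A uniformly random column of $S[j]$ consists of independent uniformly random columns of $S_1[j],\dots,S_t[j]$. By (i), $R$ is therefore non-zero on this column with probability at most $(1-p)^h\leq W^{-4}$.

Now sample $W^2$ columns independently and uniformly from each block of $S$. We claim that, with positive probability, both of the following hold:
\begin{enumerate}[label=(\alph*)]
\item every term $R$ vanishes on all columns sampled from blocks that are crowded for $R$;
\item every column of every $S_b[j]$ occurs in some column sampled from $S[j]$.
\end{enumerate}
Indeed, $r\leq W/2$ and $k\leq w\leq W/2$, so (a) fails with probability at most $rkW^2\cdot W^{-4}\leq1/4$. Property (b) fails with probability at most $tw(1-1/w)^{W^2}\leq We^{-2W}<1/2$. Fix a sample that satisfies (a) and (b).

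We say that a term $R$ \emph{serves} $b$ if $b\in B(R)$ and $R$ is non-zero on a column sampled from a block $j\in C_b$. Restrict $S$ to the rows of $S_b$ and to the columns sampled from the blocks in $C_b$. By (b), the result is $S_b[C_b]$ with repeated columns. Only the terms that serve $b$ contribute to it. Hence at least $\rk_+(S_b[C_b])$ terms serve $b$.

It remains to show that each term serves fewer than $gh$ indices. Suppose that $R$ serves all members of a set $B$ of size $gh$. By (a), each $C_b$ with $b\in B$ contains an index that is not crowded for $R$. As $B\subseteq B(R)$, such an index lies in $C_b$ for at most $h$ members $b$ of $B$. Thus there is a set $D$ of $g$ indices that are not crowded for $R$, and at most $gh$ pairs $(b,j)\in B\times D$ satisfy $j\in C_b$. This contradicts (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
The upper bound is~\eqref{eq:subadd}. For the lower bound, apply Lemma~\ref{lem:sum} with $g=2$ and $C_b=[k]$ for all $b$.
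\end{proof}

\section{Perfectly orderable graphs}\label{sec:order}

\subsection{Basic definitions}

Throughout this section, $G=(V,E)$ is a graph with $V=[n]$ whose natural order is perfect. We write $N(v)$ for the set of neighbors of $v$, and we let
\[
L(v):=\{u\in V\mid u<v,\ uv\notin E\}
\]
be the set of its earlier non-neighbors. For an edge $vq$ with $v<q$, put
\[
J(v,q):=L(v)\cap N(q).
\]
For a non-empty clique $Q$ and an integer $\tau$ with $0\leq\tau<\min Q$, put
\[
A(Q,\tau):=\{u\in V\mid u\leq\tau,\ u\text{ is adjacent to every vertex of }Q\}.
\]
We call the sets $A(Q,\tau)$ \emph{states}.

\subsection{A high-level view of the formulation}

In any graph, the clique inequalities can be derived as follows. For each state $A$, introduce a variable that indicates whether the stable set meets $A$. Then go through the vertices of a clique from the last to the first, and compare each state with the next. For comparability graphs, a state depends only on $\min Q$ and $\tau$ if the order extends a transitive orientation. This gives a small formulation similar to that of Yannakakis~\cite{yannakakis}.

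A perfect order can have exponentially many states. For example, let $V=[2m]$ and let the non-edges be the pairs $\{i,m+i\}$. This graph has no induced path on four vertices, and every proper subset of $[m]$ is a state. We deal with this in two steps. First, we express the variables of all states as sums of at most $|E|$ basic variables, by asking which vertex of the stable set comes first in the state. Second, we show that in these variables the exponentially many comparisons between states reduce to at most $|E|$ distinct inequalities.

\subsection{The formulation}

The first step rests on the following property, which is related to the lemma behind Chv\'atal's proof of perfection~\cite{chvatal84}.

\begin{lem}\label{lem:nested}
If $v,q,q'$ form a triangle with $v<q$ and $v<q'$, then one of $J(v,q)$ and $J(v,q')$ contains the other.
\end{lem}

\begin{proof}
Suppose that $a\in J(v,q)\setminus J(v,q')$ and $a'\in J(v,q')\setminus J(v,q)$. By symmetry we may assume that $a<a'$. Both vertices precede $v$, and none of $av$, $a'v$, $aq'$, $a'q$ is an edge. If $aa'\notin E$, then $a,q,q',a'$ is an obstruction. If $aa'\in E$, then $a,a',q',v$ is an obstruction.
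\end{proof}

We introduce a variable $y_{v,J}$ for each pair $(v,J)$ such that $J=J(v,q)$ for some edge $vq$ with $v<q$. Different edges that give the same pair share their variable, so there are at most $|E|$ of these variables.

Let $A=A(Q,\tau)$ be a state and let $u\in A$. Then $A\cap L(u)=\bigcap_{q\in Q}J(u,q)$. By Lemma~\ref{lem:nested}, the sets in this intersection form a chain. Therefore
\begin{equation}\label{eq:principal}
A\cap L(u)=J(u,q)\quad\text{for some }q\in Q.
\end{equation}
Hence we may define the linear form
\[
\phi(A):=\sum_{u\in A}y_{u,\,A\cap L(u)}.
\]
Our formulation is the following system:
\begin{align}
x\geq0,\quad y&\geq0, \label{eq:nonneg}\\
x_v+\phi\big(A(\{v\},v-1)\big)&\leq1 &&\text{for all }v\in V, \label{eq:vertex}\\
x_v+\phi\big(A(\{v,q\},v-1)\big)&\leq\phi\big(A(\{q\},v)\big) &&\text{for all }vq\in E\text{ with }v<q. \label{eq:edge}
\end{align}
For example, take the $4$-cycle with non-edges $\{1,2\}$ and $\{3,4\}$. The new variables are $y:=y_{1,\emptyset}$ and $y':=y_{2,\{1\}}$. The inequalities~\eqref{eq:edge} read $x_1\leq y$ and $x_2\leq y+y'$. For $v\in\{3,4\}$, inequality~\eqref{eq:vertex} reads $x_v+y+y'\leq1$.

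\begin{lem}\label{lem:lift}
The characteristic vector $x$ of every stable set $I$ extends to a solution of \eqref{eq:nonneg}--\eqref{eq:edge}.
\end{lem}

\begin{proof}
Set $y_{v,J}:=1$ if $v\in I$ and $I\cap J=\emptyset$, and $y_{v,J}:=0$ otherwise. Let $A$ be a state and let $u\in A$. If $u\in I$, then all earlier vertices of $I$ lie in $L(u)$. So $y_{u,A\cap L(u)}=1$ exactly when $u$ is the first vertex of $I\cap A$. It follows that $\phi(A)=1$ if $I$ meets $A$, and $\phi(A)=0$ otherwise.

The states on the left-hand sides of~\eqref{eq:vertex} and~\eqref{eq:edge} consist of neighbors of $v$, so both left-hand sides are $0$ or $1$. This gives~\eqref{eq:vertex}. If the left-hand side of~\eqref{eq:edge} is $1$, then $I$ meets $\{v\}\cup A(\{v,q\},v-1)$. This set is contained in $A(\{q\},v)$, so the right-hand side is $1$ as well.
\end{proof}

The second step is the next lemma. It shows that replacing $\{q\}$ by a larger clique in~\eqref{eq:edge} does not produce a new inequality.

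\begin{lem}\label{lem:collapse}
Let $Q$ be a non-empty clique, and let $v<\min Q$ be adjacent to every vertex of $Q$. Then there is a $q\in Q$ such that, as linear forms in $y$,
\[
\phi\big(A(Q,v)\big)-\phi\big(A(Q\cup\{v\},v-1)\big)=\phi\big(A(\{q\},v)\big)-\phi\big(A(\{v,q\},v-1)\big).
\]
\end{lem}

\begin{proof}
Put $A:=A(Q,v)$, $A':=A(Q\cup\{v\},v-1)$ and $J:=A\cap L(v)$. Since $v\in A$, by~\eqref{eq:principal} there is a $q\in Q$ with $J=J(v,q)$. Put $B:=A(\{q\},v)$ and $B':=A(\{v,q\},v-1)$. We have $A'\subseteq B'$, and we have the disjoint unions
\[
A=A'\cup J\cup\{v\},\qquad B=B'\cup J\cup\{v\}.
\]
Let $D:=B\setminus A=B'\setminus A'$. Every $d\in D$ is an earlier neighbor of $v$ that has a non-neighbor $q_d\in Q$.

We first observe that every $d\in D$ is adjacent to every $a\in J$. Otherwise $d,v,q_d,a$ would be an induced path with $d<v$ and $a<q_d$, that is, an obstruction.

We now check, for each vertex $u$, that the variables with first index $u$ contribute equally to $\phi(A)-\phi(A')$ and to $\phi(B)-\phi(B')$. If $u\notin B$, they contribute to neither. If $u=v$, both contributions are $y_{v,J}$. Three cases remain.

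\smallskip
\noindent\emph{Case 1: $u\in J$.} By the observation, $D\cap L(u)=\emptyset$. Hence $A\cap L(u)=B\cap L(u)$, and both contributions are the same single variable.

\smallskip
\noindent\emph{Case 2: $u\in B'$ and $J\cap L(u)=\emptyset$.} Then $B\cap L(u)=B'\cap L(u)$ and $A\cap L(u)=A'\cap L(u)$. Moreover, $u$ lies in both or neither of $A$ and $A'$. So both contributions are zero.

\smallskip
\noindent\emph{Case 3: $u\in B'$ and there is a vertex $a\in J\cap L(u)$.} By the observation, $u\notin D$, so $u\in A'$. We claim that $D\cap L(u)=\emptyset$. Suppose that $d\in D\cap L(u)$. Then $u,v,q_d$ form a triangle whose first vertex is $u$, and
\[
a\in J(u,q_d)\setminus J(u,v),\qquad d\in J(u,v)\setminus J(u,q_d).
\]
This contradicts Lemma~\ref{lem:nested}, which proves the claim. Hence $A\cap L(u)=B\cap L(u)$ and $A'\cap L(u)=B'\cap L(u)$, and the two contributions agree.
\end{proof}

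\subsection{Concluding the proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
The system \eqref{eq:nonneg}--\eqref{eq:edge} has at most $2|V|+2|E|$ inequalities and can be written down in polynomial time. Its coefficients lie in $\{0,1,-1\}$, because each form $\phi(A)$ has $0/1$ coefficients. Its solution set is bounded, because $y_{v,J(v,q)}$ occurs in the inequality~\eqref{eq:vertex} of the vertex $q$. By Lemma~\ref{lem:lift}, its projection onto the variables $x$ contains $\stab(G)$.

For the opposite inclusion, let $(x,y)$ be a solution. As $G$ is perfect, by~\eqref{eq:perfect} it suffices to prove $x(K)\leq1$ for each non-empty clique $K$. Let $q_1>q_2>\dots>q_r$ be the vertices of $K$. For $i\in[r]$, put $Q_i:=\{q_1,\dots,q_i\}$ and $A_i:=A(Q_i,q_i-1)$. By~\eqref{eq:vertex},
\[
x_{q_1}+\phi(A_1)\leq1.
\]
For $i\geq2$, we have
\[
x_{q_i}+\phi(A_i)\leq\phi\big(A(Q_{i-1},q_i)\big)\leq\phi(A_{i-1}).
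\]
The first inequality is one of~\eqref{eq:edge}, by Lemma~\ref{lem:collapse} with $Q=Q_{i-1}$ and $v=q_i$. For the second, note that $A(Q_{i-1},q_i)$ is an initial segment of $A_{i-1}$. Its form is therefore a partial sum of $\phi(A_{i-1})$, and $y\geq0$. Adding these inequalities gives $x(K)\leq1-\phi(A_r)\leq1$, as required.

The bound for $\overline G$ now follows from Lemma~\ref{lem:complement}.
\end{proof}

\section{Random perfect graphs}\label{sec:random}

\subsection{Basic definitions}\label{sec:basic}

A graph is \emph{unipolar} if its vertex set can be partitioned into a \emph{central clique} $C$ and \emph{side cliques} $X_1,X_2,\dots$, with no edges between different side cliques. Thus it is obtained by gluing the graphs $G[C\cup X_b]$ along $C$. Unipolar graphs are perfect. Pr\"omel and Steger~\cite{ps} proved that almost every perfect graph is unipolar or has a unipolar complement.

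The complement of a unipolar graph is perfectly orderable. It consists of a stable set $C$ and a complete multipartite graph, and we can take any order in which $C$ comes last. In an obstruction $a,b,c,d$, the vertices $a$ and $d$ have later neighbors, so they lie outside $C$. So does one of $b$ and $c$, say $b$. But $a,b,d$ induce exactly one edge, which is impossible in a complete multipartite graph.

An event holds \emph{whp} if its probability tends to $1$ as $n\to\infty$. Let $U(n,k)$ be the following random unipolar graph on $[n]$. The central clique is $C=[k]$. The side cliques are the parts of a uniformly random partition of $[n]\setminus C$. Each possible edge between $C$ and $[n]\setminus C$ is present with probability $1/2$, independently of everything else. The next statement combines Theorems~2.3 and~2.5 of~\cite{my}.

\begin{thm}[McDiarmid and Yolov~\cite{my}]\label{thm:model}
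There is a random integer $k$, with $n/3\leq k\leq2n/3$ whp, such that the following holds. Take $U(n,k)$, replace it by its complement with probability $1/2$, and permute its vertices uniformly at random. The distribution of the result is at total variation distance $o(1)$ from the uniform distribution on the perfect graphs on $[n]$.
\end{thm}

From now on $n$ is large, $k$ is a fixed integer with $n/3\leq k\leq2n/3$, and $G=U(n,k)$. All estimates are uniform in $k$. Define $\lambda$ by $\lambda e^\lambda=n-k$, so that $\lambda=\ln n-O(\log\log n)$. Let $Y_s$ be the number of side cliques of size $s$, and let $\mu_s:=\lambda^s/s!$. We need two facts on random partitions. The first is due to Pittel~\cite{pittel}. They appear in~\cite{my} as Theorem~2.7 and Lemma~2.9.

\begin{thm}[\cite{pittel,my}]\label{thm:partition}
Uniformly in $s\in[n-k]$ and $\xi\geq0$,
\[
\Pr\big(|Y_s-\mu_s|\geq\xi\big)=O\Big(e^{-\min\{\xi^2/(4\mu_s),\ \xi/2\}}\Big).
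\]
Moreover, whp every side clique has size $O(\log n)$.
\end{thm}

\subsection{The critical size}

Up to logarithmic factors, a side clique of size $s$ will cost at most $\min\{2^s,n\}$ inequalities. Most side cliques have size close to $\ln n$, but the total cost is dominated by the rare ones of size close to $\log_2n$. Accordingly, we put
\[
\sigma:=\lceil\log_2n+2\log_2\log_2n\rceil,\qquad\text{so that}\qquad n\log_2^2n\leq2^\sigma\leq2n\log_2^2n.
\]

\begin{lem}\label{lem:critical}
The following hold.
\begin{enumerate}
\item $\ln\mu_\sigma=(1-\delta)\ln n+O(\log\log n)$.
\item $2^s\mu_s\leq2^\sigma\mu_\sigma$ for $s\leq\sigma$, and $\mu_s\leq\mu_\sigma$ for $s\geq\sigma$.
\item Whp, $Y_\sigma\geq\mu_\sigma/2$, and $Y_s\leq3\mu_s+4\ln n$ for all $s$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $\lambda/\sigma=(\ln2)\big(1+O(\log\log n/\log n)\big)$. By Stirling's formula,
\[
\ln\mu_\sigma=\sigma\big(1+\ln(\lambda/\sigma)\big)+O(\log\sigma)=\frac{1+\ln\ln2}{\ln2}\,\ln n+O(\log\log n),
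\]
which is (i). Since $1<1/\ln2<2$, we have $\lambda\leq\sigma\leq2\lambda$. Together with $\mu_s/\mu_{s-1}=\lambda/s$, this gives (ii).

For (iii) we use Theorem~\ref{thm:partition}. Taking $\xi=\mu_\sigma/2$ shows that the first inequality fails with probability $O(e^{-\mu_\sigma/16})=o(1)$. Taking $\xi=2\mu_s+4\ln n$ shows that the second fails with probability $O(n^{-2})$ for each of the at most $n$ possible sizes $s$.
\end{proof}

\subsection{The upper bound}

\begin{lem}\label{lem:upper}
Whp, $\xc(\stab(G))\leq n\mu_\sigma(\log n)^{O(1)}$.
\end{lem}

\begin{proof}
Consider the slack matrix given by the non-negativity inequalities and the maximal cliques. Each maximal clique $K$ lies in $C\cup X$ for some side clique $X$. Fix $X$, and let $s:=|X|$. A maximal clique $K\subseteq C\cup X$ is determined by $K\cap X$, because $K\cap C$ consists of all vertices of $C$ that are adjacent to every vertex of $K\cap X$. So at most $2^s$ rows belong to $X$. In these rows, the column of a stable set $I$ depends only on $I\cap(C\cup X)$, which takes at most $(k+1)(s+1)\leq n(s+1)$ values.

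The nonnegative rank of a matrix is at most its number of rows, and at most its number of distinct columns. By Theorem~\ref{thm:factor},
\[
\xc(\stab(G))\leq n+\sum_{s\leq\sigma}2^sY_s+\sum_{s>\sigma}n(s+1)Y_s.
\]
Whp only sizes $s=O(\log n)$ occur, by Theorem~\ref{thm:partition}. By Lemma~\ref{lem:critical}, whp each summand is then at most $n\mu_\sigma(\log n)^{O(1)}$.
\end{proof}

\subsection{The lower bound}

We now find a $k$-product inside $M(G)$, with one factor for each side clique of size $\sigma$.

\begin{lem}\label{lem:lower}
Whp, $\xc(\stab(G))\geq n\mu_\sigma(\log n)^{-O(1)}$.
\end{lem}

\begin{proof}
Condition on the partition into side cliques, and let $X_1,\dots,X_t$ be the side cliques of size $\sigma$. By Lemma~\ref{lem:critical}, we may assume that $t\geq\mu_\sigma/2$. For $b\in[t]$ and $j\in[k]$, let $T_{b,j}$ be the set of non-neighbors of $j$ in $X_b$. These sets are independent, and $T_{b,j}$ is a uniformly random subset of $X_b$. Define
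\[
C_b:=\big\{j\in[k]\ \big|\ |T_{b,j}|=\lfloor\sigma/2\rfloor\text{ and }T_{b,j}\neq T_{b,i}\text{ for all }i<j\big\}.
\]
We will apply Lemma~\ref{lem:sum} with
\[
p:=1/\sigma,\qquad w:=k\sigma,\qquad h:=\lceil4\sigma\ln(2tw)\rceil,\qquad g:=\lceil48\sigma\ln n\rceil.
\]
Note that $g$ and $h$ are $O(\log^2n)$.

\smallskip
\noindent\emph{The sets $C_b$.} Reveal the sets $T_{b,j}$ in lexicographic order of $(b,j)$. Whatever has been revealed before, the probability that $j\in C_b$ is at least
\[
2^{-\sigma}\left(\binom{\sigma}{\lfloor\sigma/2\rfloor}-n\right)\geq\frac1{\sigma+1}-\frac1{\log_2^2n}\geq\frac1{2\sigma}.
\]
Hence, among any $z$ prescribed pairs $(b,j)$, the number with $j\in C_b$ stochastically dominates a binomial variable with parameters $z$ and $1/(2\sigma)$. By the Chernoff bound, this number is at most $z/(4\sigma)$ with probability at most $e^{-z/(16\sigma)}$.

We use this twice. With $z=k$ and a union bound over $b$, we get that whp $|C_b|\geq k/(4\sigma)$ for all $b$. Next, let $B\subseteq[t]$ and $D\subseteq[k]$ have sizes $gh$ and $g$, and put $z:=g^2h$. Since $gh\leq z/(4\sigma)$, the pair $(B,D)$ violates condition (ii) of Lemma~\ref{lem:sum} with probability at most $e^{-z/(16\sigma)}\leq n^{-3gh}$. There are at most $n^{2gh}$ such pairs, so whp condition (ii) holds. Assume from now on that both events occur.

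\smallskip
\noindent\emph{The factors.} Let $S_b$ be the following submatrix of $M(G)$ with $k$ blocks. Its rows are the cliques
\[
K_{b,i}:=\{i\}\cup(X_b\setminus T_{b,i}),\qquad i\in C_b.
\]
The columns of $S_b[j]$ are the stable sets $\{j,v\}$ with $v\in T_{b,j}$. If $T_{b,j}$ is empty, we let $S_b[j]$ consist of the single column $\{j\}$. Thus $S_b$ has at most $w$ columns.

Choose one column from each of $S_1[j],\dots,S_t[j]$. The union of the chosen sets is stable, since there are no edges between side cliques. It meets $C\cup X_b$ exactly in the set chosen for $b$, and the cliques $K_{b,i}$ lie in $C\cup X_b$. Therefore $S_1\otimes_k\dots\otimes_kS_t$ is a submatrix of $M(G)$.

For $i,j\in C_b$ and $v\in T_{b,j}$, the entry of $S_b$ in row $K_{b,i}$ and column $\{j,v\}$ is
\begin{equation}\label{eq:entry}
\mathbf 1[v\in T_{b,i}]-\mathbf 1[i=j].
\end{equation}
If $i=j$, this is zero for all $v\in T_{b,j}$. If $i\neq j$, then $T_{b,i}$ and $T_{b,j}$ are distinct sets of equal size, so it is zero for at least one $v\in T_{b,j}$. As $|T_{b,j}|\leq\sigma$, condition (i) of Lemma~\ref{lem:sum} holds.

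Finally, choose one column from each block of $S_b[C_b]$. By~\eqref{eq:entry}, the resulting square matrix is the difference of a matrix with at most $\sigma$ distinct columns and an identity matrix. Its rank is therefore at least $|C_b|-\sigma$, and so $\rk_+(S_b[C_b])\geq k/(4\sigma)-\sigma$. Lemmas~\ref{lem:complement} and~\ref{lem:sum} now give
\[
\xc(\stab(G))\geq\rk_+(M(G))\geq\frac{t}{gh}\left(\frac{k}{4\sigma}-\sigma\right)=\Omega\left(\frac{n\mu_\sigma}{\log^5n}\right).\qedhere
\]
\end{proof}

\subsection{Concluding the proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
By Lemma~\ref{lem:critical}(i), $n\mu_\sigma$ is within a polylogarithmic factor of $n^{2-\delta}$. So Lemmas~\ref{lem:upper} and~\ref{lem:lower} give the required bounds whp for $U(n,k)$, uniformly for $n/3\leq k\leq2n/3$. By Lemma~\ref{lem:complement}, taking the complement changes the extension complexity by at most $n$, which is negligible. Theorem~\ref{thm:model} transfers the bounds to a uniformly random perfect graph.
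\end{proof}

We end by showing that the lower bound cannot be obtained from rectangle covers. A \emph{rectangle} of a matrix is the product of a set of rows and a set of columns on which all entries are non-zero.

\begin{obs}\label{obs:cover}
For almost all perfect graphs $G$ on $[n]$, the support of the slack matrix given by~\eqref{eq:perfect} can be covered by $O(n\log n)$ rectangles.
\end{obs}

\begin{proof}
The non-negativity rows are covered by $n$ rectangles, so consider $M(G)$. By Theorem~\ref{thm:model} and transposition, we may assume that $G=U(n,k)$. Let $K$ be a clique and $I$ a stable set disjoint from $K$. The pairs with $K\subseteq C$ and $I\cap C=\emptyset$ form one rectangle. For each $j\in C$, so do the pairs with $K\subseteq N(j)$ and $j\in I$.

In all other cases, some vertex $u\in K\setminus C$ has no neighbor in $I\cap C$. Let $X$ be the side clique of $u$, and put $N[u]:=N(u)\cup\{u\}$. The set $Z:=I\cap N[u]$ is empty or consists of one vertex of $X\setminus\{u\}$. The pair $(K,I)$ lies in the rectangle defined by the conditions $K\subseteq N[u]\setminus Z$ and $I\cap N[u]=Z$. There are at most $\sum_X|X|^2$ choices of $(u,Z)$, and this is $O(n\log n)$ whp by Theorem~\ref{thm:partition}.
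\end{proof}

\end{document}
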